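# A Short Proof of the Characterizations of Permissibility, Proper Rationalizability, and Iterated Admissibility by Incomplete Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite two-person games, Liu (2018b) states four theorems that characterize permissibility, proper rationalizability, and iterated admissibility by lexicographic models with incomplete information. We give a short, self-contained proof. The three theorems on permissibility and proper rationalizability are proved as stated, from one explicit utility formula and with no induction on the order of belief. The theorem on iterated admissibility takes a single induction, which is the same under complete and incomplete information. We prove it under two clarifications of the condition that every good choice is supported. The original argument uses both, and we show by examples that the theorem is false if either is omitted.

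## 1 Introduction

A cautious player rules out no choice of her opponent, so she needs an account of the choices that are bad for him. One account is that he may err. Lexicographic beliefs (Blume et al., 1991a) let her regard errors as possible but infinitely unlikely. Different ways of ranking the errors lead to *permissibility* (Brandenburger, 1992), *proper rationalizability* (Schuhmacher, 1999; Asheim, 2001), and *iterated admissibility* (Brandenburger et al., 2008; Perea, 2012).

Another account is that the opponent may have a different utility function. Liu (2018b, Theorems 4.1–4.4) characterizes the three concepts in these terms. Her proof builds alternative utility functions recursively. It then transfers conditions between models in nine lemmas, each proved by induction on the order of belief, the last in both directions at once. The proof given here uses three lemmas and one such induction.

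The first simplification is to write the alternative utility functions down. To justify a choice, we give it a large bonus for each choice that beats it.

**Example 1.1 (The bonus).** Suppose that $L,M,R$ pay player 2 the amounts $(2,1,0)$, whatever player 1 does. With a bonus of 3 per better choice, $L$ is justified by $(2,1,0)$, $M$ by $(2,4,0)$, and $R$ by $(2,1,6)$. The worse the choice, the farther its utility function is from the original one.

The second simplification is to discard the types that play no part in a given belief hierarchy. Common full belief in a property then just says that every type has it, and Theorems 4.1–4.3 become direct checks.

The third concerns iterated admissibility, where we do not translate arbitrary models into each other. We show that in either framework the choices available at each order are those left by the same elimination procedure.

Theorems 4.1–4.3 below are exactly Liu's. Theorem 4.4 is false under the literal wording of her Definitions 3.7 and 3.8, so we prove it under the reading that her argument uses. Section 3.2 states this reading, and Section 5.1 gives the counterexamples. All references to her numbering and wording are to the arXiv version. We have not compared it with the text of the journal version (Liu, 2021).

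Several ingredients come from earlier work. Payoff uncertainty as a basis for cautious reasoning appears in Dekel and Fudenberg (1990), and conditions on distances between utility functions in Perea and Roy (2017). Splitting a type by utility functions, raising the payoff of the choice to be justified, and merging types with equal beliefs are devices of Liu (2018a, 2018b). Lemma 4.1 is the familiar passage from a lexicographic belief to a single probability (Blume et al., 1991b; see also Stahl, 1995). The model in Lemma 4.2 follows the finite constructions of Brandenburger et al. (2008) and Perea (2012, Chapter 7), and the complete information half of Section 4.4 is essentially Perea's characterization of common assumption of rationality. What we add is the closed formula and an argument that covers both frameworks together. None of the cited results is assumed.

Sections 2 and 3 define the two kinds of model. Section 4 states and proves the theorems. Section 5 contains concluding remarks, and Section 6 proves the three lemmas.

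## 2 Epistemic Model with Complete Information

Fix a finite two-person game $\Gamma=(C_i,u_i)_{i\in\{1,2\}}$. The opponent of $i$ is $j$, and a player's own choice is the first argument of her utility function.

A *lexicographic belief* on a finite set $X$ is a nonempty finite sequence $\mu=(\mu_1,\dots,\mu_K)$ of probability distributions on $X$. The *rank* $r_\mu(x)$ is the least $k$ with $\mu_k(x)>0$, or $\infty$ if there is none. An element is *possible* if its rank is finite and *primary* if its rank is 1. We write $x\gg y$, and call $x$ *infinitely more likely* than $y$, if $r_\mu(x)<r_\mu(y)$.

A set is *initial* if it equals $\{x:r_\mu(x)\le k\}$ for some $k\in\{1,\dots,K\}$. Equivalently, it is nonempty, and each of its elements is possible and infinitely more likely than every element outside it.

The image $f\mu$ of $\mu$ under a map $f$ is taken level by level, so that

$$r_{f\mu}(y)=\min\{r_\mu(x):f(x)=y\}. \tag{1}$$

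Hence injective maps preserve ranks, and all maps send initial sets to initial sets.

Given a utility function of $i$ and a lexicographic belief on $C_j$, a choice is *preferred* to another if its vector of expected utilities is lexicographically larger. The associated weak preference is complete and transitive. A choice is *optimal* if no choice is preferred to it. For a belief on choice-type pairs, these terms refer to its marginal on $C_j$.

**Definition 2.1 (Model with complete information).** A model $(T_i,b_i)_i$ consists of finite nonempty type sets $T_i$ and, for each $t_i\in T_i$, a lexicographic belief $b_i(t_i)$ on $C_j\times T_j$. Every type of $i$ has utility function $u_i$. A type $t_i$

- is *cautious* if, whenever it deems a pair $(c,t)$ possible, it deems $(c',t)$ possible for all $c'\in C_j$;
- *primarily believes in rationality* if $c$ is optimal for $t$ in each of its primary pairs $(c,t)$;
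- *respects preferences* if $(c,t)\gg(c',t)$ whenever $t$ occurs in a possible pair and prefers $c$ to $c'$.

Starting from a type, collect the types it deems possible, the types that those deem possible, and so on. Together with the starting type they form the *generated submodel*. The type expresses *common full belief* in a property if every type in this submodel has the property.

**Definition 2.2 (Permissibility and proper rationalizability).** A choice is *permissible* if, in some model, it is optimal for a type expressing common full belief in caution and primary belief in rationality. It is *properly rationalizable* if the same holds with respect of preferences in place of primary belief in rationality.

**Definition 2.3 (Iterated admissibility).** In each model, let $A_i^0$ be the set of cautious types of $i$. For $n\ge1$, put

$$P_i^n=\{(c,t):t\in A_i^{n-1},\ c\text{ is optimal for }t\},$$

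and let $G_i^n$ be the set of choices that occur in $P_i^n$ in at least one model. Let $A_i^n$ consist of the types in $A_i^{n-1}$ for which

- **(A1)** every choice in $G_j^n$ occurs in a possible pair belonging to $P_j^n$;
- **(A2)** every possible pair in $P_j^n$ is infinitely more likely than every pair outside $P_j^n$.

The types in $A_i^n$ express *up to $n$-fold assumption of rationality*, and those in $\bigcap_nA_i^n$ express *common assumption of rationality*. A choice is *iteratively admissible* if it is optimal for a type of the latter kind in some model.

## 3 Epistemic Model with Incomplete Information

**Definition 3.1 (Model with incomplete information).** A model $(\Theta_i,w_i,\beta_i)_i$ consists of finite nonempty type sets $\Theta_i$ and, for each $\theta_i\in\Theta_i$, a utility function $w_i(\theta_i):C_i\times C_j\to\mathbb R$ and a lexicographic belief $\beta_i(\theta_i)$ on $C_j\times\Theta_j$.

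Optimality for $\theta_i$ refers to $w_i(\theta_i)$ and $\beta_i(\theta_i)$. We say *$u$-optimal* and *$u$-preferred* when $u_i$ is used instead of $w_i(\theta_i)$. Types with the same belief are called *twins*; in particular, each type is its own twin. We write $\delta(\theta_i)=d(w_i(\theta_i),u_i)$, where $d$ is the Euclidean distance. Common full belief is defined as before.

### 3.1 The first group of conditions

**Definition 3.2 (Caution).** A type $\theta_i$ is *cautious* if, for every pair $(c,\theta)$ that it deems possible and every $c'\in C_j$, it deems $(c',\theta')$ possible for some twin $\theta'$ of $\theta$.

**Definition 3.3 (Conditions on distances).** Let $(c,\theta)$ and $(c',\theta')$ range over the pairs that $\theta_i$ deems possible, with $\theta$ and $\theta'$ twins. Then $\theta_i$

- **(a)** *primarily believes in utilities nearest to $u$* if $\delta(\theta)\le\delta(\theta')$ whenever $(c,\theta)$ is primary;
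- **(b)** has a *$u$-centered belief* if $\delta(\theta)<\delta(\theta')$ implies $(c,\theta)\gg(c',\theta')$;
- **(c)** believes that *a best choice is supported by utilities nearest to $u$* if $\delta(\theta)<\delta(\theta')$ whenever $c$ is $u$-optimal for $\theta$ and $c'$ is not;
- **(d)** believes that *a better choice is supported by utilities nearer to $u$* if $\delta(\theta)<\delta(\theta')$ whenever $c$ is $u$-preferred to $c'$ by $\theta$.

Condition (d) implies (c), since an optimal choice is preferred to every non-optimal one.

Fix a number $\lambda$ larger than $\max u_i-\min u_i$ for both players. Given a lexicographic belief $\mu$ of player $i$, let $k(c,\mu)$ count the choices preferred to $c$ under $u_i$ and $\mu$. Define

$$v_{c,\mu}(a,c_j)=u_i(a,c_j)+\lambda\,k(c,\mu)\,\mathbf 1[a=c]. \tag{2}$$

**Lemma 3.1 (The bonus).**

- **(a)** The choice $c$ is optimal under $v_{c,\mu}$ and $\mu$.
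- **(b)** $v_{c,\mu}=u_i$ if and only if $c$ is optimal under $u_i$ and $\mu$.
- **(c)** $d(v_{c,\mu},u_i)<d(v_{c',\mu},u_i)$ if and only if $c$ is preferred to $c'$ under $u_i$ and $\mu$.

### 3.2 The second group of conditions

**Definition 3.4 (Rationality and primary belief in $u$).** A type $\theta_i$ *believes in rationality* if $c$ is optimal for $\theta$ in each of its possible pairs $(c,\theta)$. It *primarily believes in $u$* if $w_j(\theta)=u_j$ in each of its primary pairs $(c,\theta)$. A model is *rational* if all its types believe in rationality.

**Definition 3.5 (Common assumption).** In rational models, define $A_i^n$, $P_i^n$, and $G_i^n$ as in Definition 2.3, with caution as in Definition 3.2 and with

$$P_i^n=\{(c,\theta):\theta\in A_i^{n-1},\ w_i(\theta)=u_i,\ c\text{ is optimal for }\theta\}.$$

Here $G_i^n$ collects the choices that occur in $P_i^n$ in at least one rational model. A type expresses *common assumption of prior $u$ and that every good choice is supported* if its generated submodel is rational and it belongs to $\bigcap_nA_i^n$ there.

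In this setting (A2) is Liu's prior assumption of $u$. Her version does not mention optimality, which holds automatically for the possible pairs of a rational model. Condition (A1) is her requirement that every good choice be supported, with two clarifications.

- **(R1)** A good choice $c$ must be deemed possible *together with* its supporting type $\theta$. Her Definitions 3.7 and 3.8 ask only that $\theta$ be deemed possible, but the proof of her Lemma 4.9 uses the possibility of the pair $(c,\theta)$.
- **(R2)** The types, possibly from other models, that qualify a choice as good express common full belief in rationality. Her definitions do not say so, but the same proof applies to these types an induction hypothesis that requires full belief in rationality.

As in that proof, the qualifying types satisfy both (A1) and (A2) at the lower orders.

## 4 Characterizations

Call $c\in C_i$ *attainable* under a list of conditions if there is a finite model with incomplete information and a type $\theta_i$ in it such that $w_i(\theta_i)=u_i$, $c$ is optimal for $\theta_i$, and $\theta_i$ satisfies the conditions. The following theorems hold for every finite two-person game.

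### 4.1 Without rationality: permissibility and proper rationalizability

**Theorem 4.1 (Permissibility).** A choice is permissible if and only if it is attainable under common full belief in caution, primary belief in utilities nearest to $u$, and that a best choice is supported by utilities nearest to $u$.

**Theorem 4.2 (Proper rationalizability).** A choice is properly rationalizable if and only if it is attainable under common full belief in caution, $u$-centered belief, and that a better choice is supported by utilities nearer to $u$.

### 4.2 With rationality: permissibility and iterated admissibility

**Theorem 4.3 (Permissibility, second form).** A choice is permissible if and only if it is attainable under common full belief in caution, rationality, and primary belief in $u$.

**Theorem 4.4 (Iterated admissibility).** Let common assumption be as in Definition 3.5, which includes (R1) and (R2). A choice is iteratively admissible if and only if it is attainable under common full belief in caution and rationality, together with common assumption of prior $u$ and that every good choice is supported.

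### 4.3 Proof of Theorems 4.1–4.3

Each condition on a type depends only on its generated submodel. Passing to that submodel, we may replace common full belief in a property by the requirement that all types have it.

**The only-if parts.** Take a model with complete information whose types are all cautious. Repeating the last level of a belief changes no rank and no preference. We may therefore assume that different types have beliefs of different lengths.

The *split model* has the types

$$\theta(c,t)=(t,\,v_{c,b_i(t)}),\qquad c\in C_i,\ t\in T_i.$$

The type $(t,v)$ has utility function $v$. Its belief is the image of $b_i(t)$ under the injection

$$\sigma(c_j,t_j)=(c_j,\theta(c_j,t_j)).$$

This map preserves ranks and marginals on choices. Two new types are twins exactly when they come from the same old type.

It follows that every new type is cautious. By Lemma 3.1(a) it believes in rationality. By Lemma 3.1(c) it satisfies Definition 3.3(d), and hence also 3.3(c). By Lemma 3.1(b), a choice $c$ that is optimal for $t$ is optimal for the new type $\theta(c,t)=(t,u_i)$. One condition remains to be checked for each theorem.

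*Theorems 4.1 and 4.3.* Suppose that all old types primarily believe in rationality. By Lemma 3.1(b), every primary pair of the split model carries the original utility function. This gives primary belief in $u$, and therefore in utilities nearest to $u$.

*Theorem 4.2.* Suppose that all old types respect preferences. Two possible pairs with twin types have the form $\sigma(c,t)$ and $\sigma(c',t)$. If the first has the nearer utility function, then $t$ prefers $c$ to $c'$ by Lemma 3.1(c). Thus $(c,t)\gg(c',t)$, and so $\sigma(c,t)\gg\sigma(c',t)$. This gives $u$-centered belief.

**The if parts.** Take a model with incomplete information whose types are all cautious. The *merged model* has as types the classes $[\theta]$ of twins. The belief of $[\theta_i]$ is the image of $\beta_i(\theta_i)$ under $(c,\theta)\mapsto(c,[\theta])$.

Definition 3.2 says precisely that the merged types are cautious. Marginals on choices are unchanged, so the preferences of $[\theta]$ are the $u$-preferences of $\theta$. In particular, if $w_i(\theta_i)=u_i$, then $\theta_i$ and $[\theta_i]$ have the same optimal choices. Again one condition remains for each theorem.

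*Theorems 4.1 and 4.3.* We must show that $c$ is $u$-optimal for $\theta$ whenever $(c,\theta)$ is a primary pair of some type. Under the conditions of Theorem 4.3 this is immediate, since $c$ is optimal for $\theta$ and $\theta$ has the original utility function. Under those of Theorem 4.1, suppose that it fails, and let $c'$ be $u$-optimal for $\theta$. Caution provides a possible pair $(c',\theta')$ with $\theta'$ a twin of $\theta$. Definition 3.3(c) gives $\delta(\theta')<\delta(\theta)$, which contradicts 3.3(a).

*Theorem 4.2.* Suppose that $[\theta_i]$ deems $[\theta]$ possible and that $[\theta]$ prefers $c$ to $c'$. By caution, both $\{c\}\times[\theta]$ and $\{c'\}\times[\theta]$ contain pairs that $\theta_i$ deems possible. By Definition 3.3(d) and (b), each such pair in the first set has smaller rank than each such pair in the second. Taking minima as in (1), we get $(c,[\theta])\gg(c',[\theta])$. Hence $[\theta_i]$ respects preferences. $\square$

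### 4.4 Proof of Theorem 4.4

Put $S_i^0=C_i$. Let $S_i^{n+1}$ consist of the choices in $S_i^n$ that maximize $u_i(\cdot,p)$ over $C_i$ for some probability distribution $p$ with support exactly $S_j^n$. We shall show that both sides of the theorem describe $\bigcap_nS_i^n$.

**Lemma 4.1 (Initial sets force survival).** Let $n\ge0$. If $c$ is optimal under $u_i$ and a lexicographic belief on $C_j$ for which $S_j^0,\dots,S_j^n$ are initial, then $c\in S_i^{n+1}$. Moreover, no $S_i^n$ is empty.

**Lemma 4.2 (One model for all orders).** There is a model $\mathcal M^*$ with complete information, with one type $t_c$ of player $i$ for each $c\in S_i^1$, such that $t_c$ is cautious, $c$ is optimal for $t_c$, and the sets

$$X_i^n=\{(a,t_c):c\in S_i^n,\ a\text{ is optimal for }t_c\},\qquad n\ge1,$$

have the following properties.

- **(a)** The choices occurring in $X_i^n$ are exactly those of $S_i^n$.
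- **(b)** If $c\in S_i^{n+1}$, then $X_j^n$ is initial for $t_c$.

Fix one of the two frameworks: models with complete information, or rational models with incomplete information. The *test model* is $\mathcal M^*$ in the first case and its split model in the second. By Section 4.3, the split model is rational and all its types are cautious.

A *copy* of $t_c$ is $t_c$ itself in the first case and any type $(t_c,v)$ in the second. All copies of $t_c$ have the same belief. One of them has utility function $u_i$, and $c$ is optimal for that copy. In the split model only pairs of the form $\sigma(x)$ are ever possible, and we identify $\sigma(x)$ with $x$.

We claim that, for all $n\ge0$ and both players,

$$G_i^{n+1}=S_i^{n+1},\quad\text{and a copy of }t_c\text{ is in }A_i^n\text{ if and only if }c\in S_i^{n+1}. \tag{3}$$

Assume (3) for all smaller values of $n$. For $n=0$ this assumes nothing.

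**Step 1: $G_i^{n+1}\subseteq S_i^{n+1}$.** Take a type in $A_i^n$, in any model of the framework, and let $\mu$ be its marginal on $C_j$. By caution, $S_j^0$ is initial for $\mu$.

For $1\le m\le n$, consider the pairs in $P_j^m$ that the type deems possible. By (A1) and the definition of $G_j^m$, the choices occurring in them are exactly those of $G_j^m=S_j^m$. These pairs thus form a nonempty set, which is initial by (A2). Hence $S_j^m$ is initial for $\mu$.

By Lemma 4.1, every choice that is optimal under $u_i$ and $\mu$ lies in $S_i^{n+1}$.

**Step 2: if $c\in S_i^{n+1}$, then every copy of $t_c$ is in $A_i^n$.** The copy is cautious. Let $1\le m\le n$. By the induction hypothesis, a pair of $\mathcal M^*$ belongs to the set $P_j^m$ of the test model exactly when it belongs to $X_j^m$. In the split model this also uses Lemma 3.1(a) and (b).

By Lemma 4.2, $X_j^m$ is initial for the copy, and the choices occurring in it are those of $S_j^m=G_j^m$. Thus (A1) and (A2) hold at every order $m\le n$.

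Applying Step 2 to the copy with utility function $u_i$ gives $S_i^{n+1}\subseteq G_i^{n+1}$. Conversely, suppose that some copy of $t_c$ is in $A_i^n$. Membership depends only on the belief, so the copy with utility function $u_i$ is in $A_i^n$ too. Then $c\in G_i^{n+1}$, and $c\in S_i^{n+1}$ by Step 1. This proves (3).

Now a choice that is optimal for a type in $\bigcap_nA_i^n$ with utility function $u_i$ lies in every $G_i^n$, hence in $\bigcap_nS_i^n$. If $c\in\bigcap_nS_i^n$, then by (3) the copy of $t_c$ with utility function $u_i$ is such a type, and $c$ is optimal for it. In the second framework this copy also expresses common full belief in caution and rationality. Both sides of Theorem 4.4 are therefore equivalent to $c\in\bigcap_nS_i^n$. $\square$

## 5 Concluding Remarks

### 5.1 The two clarifications are needed

**Example 5.1 (Without (R1), the if part fails).** Consider the following game.

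| $u_1,u_2$ | $L$ | $M$ | $R$ |
|---|---|---|---|
| $U$ | $0,1$ | $1,1$ | $0,0$ |
| $D$ | $0,1$ | $0,1$ | $1,0$ |

Here $S_2^1=\{L,M\}$ and $S_1^2=\{U\}$, so $D$ is not iteratively admissible.

Give player 1 a single type $\theta_1$ with utility function $u_1$. Give player 2 a type $\theta_2$ with utility function $u_2$ and a twin $\theta_2'$ with the zero utility function. The twins have one level of belief, uniform on $C_1\times\{\theta_1\}$, and

$$\beta_1(\theta_1)=\bigl((L,\theta_2),\ \tfrac12(M,\theta_2')+\tfrac12(R,\theta_2')\bigr).$$

Both $U$ and $D$ are optimal for $\theta_1$. All three types are cautious and believe in rationality.

At any order, a good choice of player 2 is $L$ or $M$, and both are optimal for the possible type $\theta_2$. The only possible pair carrying $u_2$ is $(L,\theta_2)$, and it comes first. Player 2 deems possible only $(U,\theta_1)$ and $(D,\theta_1)$. So if the supporting type alone has to be possible, induction puts all three types in their sets $A_i^n$ for every $n$. Then $D$ is attainable, whether or not (R2) is imposed.

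**Example 5.2 (Without (R2), the only-if part fails).** In the following game, $L$ is iteratively admissible.

| $u_1,u_2$ | $L$ | $R$ |
|---|---|---|
| $U$ | $1,1$ | $0,0$ |
| $D$ | $0,1$ | $1,0$ |

Take cautious types $\theta_1,\theta_2$ with the original utility functions and $\beta_1(\theta_1)=((R,\theta_2),(L,\theta_2))$. The type $\theta_1$ supports the only good choice $L$. It also satisfies Liu's prior assumption of $u$, which asks only that possible pairs with a cautious type and utility function $u_2$ precede pairs without this property. Since $D$ is optimal for $\theta_1$, dropping (R2) makes $D$ good at order 2.

A type of player 2 satisfying the conditions of Theorem 4.4 must then deem possible a type $\theta_1'$ that has utility function $u_1$, satisfies the conditions of order 1, and has $D$ as an optimal choice. By the conditions of order 1, all primary pairs of $\theta_1'$ carry $u_2$. Since $\theta_1'$ believes in rationality, the choice in each of these pairs is $L$. But then $D$ is not optimal for $\theta_1'$. Hence $L$ is not attainable.

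### 5.2 The role of caution

The earlier note of Liu (2018a) includes common full belief in caution on the complete information side. Definition 2.3 does not, and our proof does not need it. All types of $\mathcal M^*$ are cautious, so adding the requirement leaves the set of choices unchanged. Catonini and De Vito (2023) obtain a related result for their notion of cautious belief.

## 6 Proofs

**Proof of Lemma 3.1.** We have $k(c,\mu)=0$ exactly when $c$ is optimal under $u_i$ and $\mu$. This gives (b), and also (a) when $k(c,\mu)=0$. If $k(c,\mu)\ge1$, the size of $\lambda$ makes $c$ strictly dominant under $v_{c,\mu}$, which completes (a).

By (2), $d(v_{c,\mu},u_i)=\lambda\sqrt{|C_j|}\,k(c,\mu)$. Since the weak preference is complete and transitive, $k(c,\mu)<k(c',\mu)$ holds exactly when $c$ is preferred to $c'$. This gives (c). $\square$

**Proof of Lemma 4.1.** Let $\mu$ be the belief and fix $m\le n$. Choose $k$ such that $S_j^m$ is the union of the supports of $\mu_1,\dots,\mu_k$. For each $a\in C_i$, optimality of $c$ implies that the polynomial

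$$\sum_{\ell=1}^k\varepsilon^\ell\bigl(u_i(c,\mu_\ell)-u_i(a,\mu_\ell)\bigr)$$

is zero or has a positive first nonzero coefficient. For small $\varepsilon>0$ these finitely many polynomials are all nonnegative. Then $c$ is a best reply to the distribution proportional to $\sum_{\ell\le k}\varepsilon^\ell\mu_\ell$, whose support is $S_j^m$. As this holds for each $m\le n$, we have $c\in S_i^{n+1}$.

If $S_j^n$ is nonempty, apply this to a choice that is optimal for the sequence of uniform distributions on $S_j^n,\dots,S_j^0$. It shows that $S_i^{n+1}$ is nonempty. Hence all the sets are nonempty. $\square$

**Proof of Lemma 4.2.** The sets $S_i^n$ decrease, so there is $N\ge1$ such that $S_i^n=S_i^N$ for all $n\ge N$ and both players. For $c\in S_i^1$, let $h=h(c)$ be the largest $m\le N$ with $c\in S_i^{m+1}$. For $0\le m\le h$, choose a distribution $p_c^m$ with support $S_j^m$ to which $c$ is a best reply. The marginal of $t_c$ on $C_j$ will be

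$$\mu_c=(p_c^h,\dots,p_c^0).$$

This makes $c$ optimal for $t_c$ and determines the sets $X_i^n$. Put also $X_i^0=C_i\times T_i$, where $T_i=\{t_c:c\in S_i^1\}$. The sets $X_i^n$ decrease and are constant from $N$ on, so it suffices to treat $n\le N$.

Let $1\le n\le N$ and $c\in S_i^n$. Then $(c,t_c)\in X_i^n$. Also $h\ge n-1$, so $S_j^0,\dots,S_j^{n-1}$ are initial for $\mu_c$. By Lemma 4.1, every choice optimal for $\mu_c$ lies in $S_i^n$. This proves (a). It holds for $n=0$ as well, because $T_i$ is nonempty.

By (a), we can divide each positive probability $p_c^m(a)$ equally among the pairs of $X_j^m$ whose choice is $a$. The resulting distribution $q_c^m$ has marginal $p_c^m$ and support exactly $X_j^m$. Set

$$b_i(t_c)=(q_c^h,\dots,q_c^0).$$

The last level has full support, so $t_c$ is cautious. The supports increase along the sequence, so $X_j^m$ is initial for every $m\le h$. If $n\le N$ and $c\in S_i^{n+1}$, then $n\le h$, which proves (b). $\square$
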